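# Generalized Dantzig Selector versus Norm Regularization: Optimal Reduction and Statistical Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Dantzig Selector (GDS) minimizes a norm under a constraint in the dual norm. We ask how far it is from least squares regularized by the same norm. Computationally, the two are close. For every norm and design, $1/\sqrt{2\alpha\beta}+3$ regularized regressions solve the GDS to relative accuracy $\alpha$ in the objective and $\beta$ in the constraint, with no dependence on dimension or conditioning. Every black-box method, even a randomized one, needs $1/(4\sqrt{\alpha\beta})-3$ of them. We also characterize when the regularized estimator solves the GDS exactly. Statistically, the two are incomparable, as we show for every $k$-support norm. In particular, there are normalized designs on which the classical Dantzig Selector predicts at rate $(\log n)/n$ while the Lasso is no better than $n^{-1/2}$ for any tuning, and designs on which the reverse holds. Both separations also occur under i.i.d. Gaussian design for suitable norms.

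## 1 Introduction

The Dantzig Selector (DS) [7] and the Lasso obey parallel error bounds under restricted eigenvalue conditions [5], and are often treated as interchangeable. Chatterjee, Chen and Banerjee [8] extended the DS to an arbitrary norm $\mathcal R$ with dual norm $\mathcal R^*$. In the linear model $y=X\theta^*+w$ with $X\in\mathbb R^{n\times p}$, their GDS solves
$$\min_{\theta}\ \mathcal R(\theta)\quad\text{s.t.}\quad \mathcal R^*\big(X^T(y-X\theta)\big)\le\lambda. \tag{1}$$
Its regularized counterpart is $L_\lambda(y)$, where
$$L_\mu(z)\in\operatorname*{argmin}_\theta\ \tfrac12\|z-X\theta\|_2^2+\mu\mathcal R(\theta). \tag{2}$$

Because the objective and the constraint in (1) are dual, the ADMM of [8] needs a single subroutine, the proximal operator of $\mathcal R$. That subroutine is (2) with $X=I$. This prompts our question: *how far is the GDS from regularization by the same norm?* We measure the distance in two ways: by the number of solutions of (2) needed to obtain (1), and by the gap between the errors of the two estimators.

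On the computational side, we determine this number up to a factor $2\sqrt2$ and an additive constant. The methods of [8, 13] converge at rate $O(1/T)$ in additive error, with constants that depend on $X$ and on the Euclidean size of the primal and dual solutions. Our guarantee is in relative error and involves no such quantities. A call to (2) generally costs more than one of their iterations, but for $X=I$ the subroutines are the same. The closest earlier reduction we know of is that of Aujol et al. [4], who approximate Meyer's dual-norm model for images by alternating total variation denoising steps. Lower bounds are known for minimizing the sum of two unrelated convex functions [2, 16]. They do not cover (1), where a single call sees both the objective and the constraint.

On the statistical side, the simulations in [11, 15] favor the Lasso, while the rejoinder of [7] finds the two methods comparable. Dalalyan, Hebiri and Lederer [9] gave a design on which the Lasso is slow for every $\lambda$. We know of no earlier design on which either method was proved polynomially better than the best tuning of the other. We construct such designs in both directions for the $k$-support norm [1], the main example of [8]. The case $k=1$ separates the classical DS from the Lasso.

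Section 2 treats general norms, Section 3 treats the $k$-support norm, and Section 4 concludes. The theorems are proved in the appendices.

## 2 General Reduction and Equivalence Guarantees

Recall that $\partial\mathcal R(\theta)=\{u:\mathcal R^*(u)\le1,\ \langle u,\theta\rangle=\mathcal R(\theta)\}$. A vector $\theta$ solves (2) if and only if
$$X^T(z-X\theta)\in\mu\,\partial\mathcal R(\theta). \tag{3}$$
For $\lambda>0$, a least squares solution is strictly feasible in (1). Hence $\theta$ solves (1) if and only if there is a multiplier $v$ with
$$X^TXv\in\partial\mathcal R(\theta),\qquad X^T(y-X\theta)\in\lambda\,\partial\mathcal R(v). \tag{4}$$

### 2.1 Optimal Reduction to Regularized Regression

Fix $\lambda>0$ and let $\mathrm{OPT}$ be the value of (1). For $\alpha,\beta>0$, call $\theta$ an *$(\alpha,\beta)$-solution* if
$$\mathcal R(\theta)\le(1+\alpha)\,\mathrm{OPT},\qquad \mathcal R^*\big(X^T(y-X\theta)\big)\le(1+\beta)\lambda.$$
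An algorithm is given $X$, $y$ and $\lambda$, and accesses the norm only through *calls*. In a call it chooses $z\in\mathbb R^n$ and $\mu>0$, and receives an exact minimizer $L_\mu(z)$.

Duality makes one call a good starting point, on a scale set by the unknown optimal value.

**Proposition 1.** *Let $\theta_0=L_\lambda(y)$. Every $\theta$ feasible in (1) satisfies $\|X\theta_0-X\theta\|_2^2\le2\lambda\mathcal R(\theta)$.*

*Proof:* Let $r_0=y-X\theta_0$ and $r=y-X\theta$. By (3) and feasibility,
$$\|X\theta_0-X\theta\|_2^2=\langle X\theta_0,r-r_0\rangle+\langle X\theta,r_0-r\rangle\le0+2\lambda\mathcal R(\theta).\qquad\blacksquare$$

Algorithm 1 runs Peaceman–Rachford splitting [14] on the fitted values from this starting point. It forms one average with a small objective and another that satisfies the constraint. A last call divides their difference between the objective and the constraint.

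> **Algorithm 1: GDS from regularized regressions**
>
> **Input:** $X$, $y$, $\lambda$, a tolerance $\beta>0$ and an integer $T\ge1$.
>
> 1. Set $x_0=XL_\lambda(y)$, $z_1=x_0$ and $\gamma=2T\beta\lambda$.
> 2. For $t=1,\dots,T$:
>    - if $t$ is odd, set $\theta_t=L_\gamma(z_t)$ and $x_t=X\theta_t$;
>    - if $t$ is even, set $\theta_t=L_\lambda(y-z_t)$ and $x_t=z_t+X\theta_t$;
>    - set $z_{t+1}=2x_t-z_t$.
> 3. With $c_0=c_T=1/T$ and $c_t=2/T$ for $0<t<T$, set $\bar\theta=\sum_{t\text{ odd}}c_t\theta_t$ and $\bar x=\sum_{t\text{ even}}c_tx_t$.
>
> **Output:** $\tilde\theta=\bar\theta+L_{\beta\lambda}(\bar x-X\bar\theta)$.

**Theorem 1.** *For every norm, design and response, Algorithm 1 makes $T+2$ calls and returns an $(\alpha,\beta)$-solution with $\alpha=1/(2\beta T^2)$. Thus for any $\alpha,\beta>0$, at most $1/\sqrt{2\alpha\beta}+3$ calls suffice.*

**Remark:** The $O(1/T)$ convergence of averaged Peaceman–Rachford iterates is known [10]. The new ingredient is the use of duality in the first and last calls, which removes every problem-dependent constant. The algorithm needs no estimate of $\mathrm{OPT}$.

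The whole trade-off between $\alpha$ and $\beta$ is optimal, already when a call is one proximal step.

**Theorem 2.** *Let $\alpha,\beta>0$, and let $N$ be an integer with $0\le N<1/(4\sqrt{\alpha\beta})-3$. There are $p$ and $y\in\mathbb R^p$ such that the following holds for $X=I_p$ and $\lambda=1$. For every randomized algorithm making at most $N$ calls, there is a norm on which it returns an $(\alpha,\beta)$-solution with probability at most $1/4$.*

**Remark:** By Moreau decomposition, projecting onto a dual-norm ball is also one call. Theorem 2 therefore covers the methods of [8, 13] and any acceleration of them. With identity design, regularization takes one proximal step, whereas the GDS to relative accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ steps in the worst case.

### 2.2 Exact Equivalence

For some norms and designs the first call already solves (1). Define
$$\mathcal D(\theta)=\{r\in\operatorname{range}(X):X^Tr\in\partial\mathcal R(\theta)\}.$$

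**Theorem 3.** *For a norm $\mathcal R$ and a design $X$, the following are equivalent.*

*(i) For all $y$ and $\lambda>0$, every minimizer $L_\lambda(y)$ solves (1).*

*(ii) For every $\theta$ with $\mathcal D(\theta)\ne\emptyset$, there is $v$ with $Xv\in\mathcal D(\theta)\subseteq\mathcal D(v)$.*

**Remark:** For $X=I$, condition (ii) says that every subgradient $v$ of minimal Euclidean norm satisfies $v\in\partial\mathcal R(v)$. Bungert et al. use this property to obtain nonlinear spectral decompositions; see [6, Propositions 2.9 and 3.6]. Equivalence for the ordered $L_1$ norm under orthogonal design is due to [13].

**Example: $L_1$ norm.** Let $X$ have full column rank and put $M=(X^TX)^{-1}$. If $\theta$ has sign vector $s\in\{\pm1\}^p$, then (ii) forces $v=Ms$ and $s_iv_i\ge0$ for all $i$. Hence (i) implies $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Meinshausen, Rocha and Yu [15] proved that strict inequality is sufficient, so their condition is necessary up to its boundary. Other conditions for the $L_1$ norm appear in [3, 12].

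## 3 Separation with the $k$-support norm

The $k$-support norm $\|\cdot\|_k^{sp}$ is dual to the Euclidean norm of the $k$ entries of largest magnitude [1]. It is the $L_1$ norm for $k=1$ and the $L_2$ norm for $k=p$.

### 3.1 Failure of Exact Equivalence

**Proposition 2.** *For $X=I_p$, the $k$-support norm satisfies the conditions of Theorem 3 if and only if $k\in\{1,p\}$.*

*Proof:* For $\theta=0$ take $v=0$. Otherwise take $v=\operatorname{sign}(\theta)$ if $k=1$, and $v=\theta/\|\theta\|_2$ if $k=p$.

Let $1<k<p$ and $c=(p-1)/(k-1)>1$. By [1, Proposition 2.1],
$$(\|\theta\|_k^{sp})^2=\theta_1^2+\frac{(\sum_{i\ge2}|\theta_i|)^2}{k-1}\quad\text{whenever}\quad|\theta_1|>\frac{\sum_{i\ge2}|\theta_i|}{k-1}\ge\max_{i\ge2}|\theta_i|.$$
So at $(A,b,\dots,b)$ with $A>cb>0$, the norm has a gradient, proportional to $(A,cb,\dots,cb)$. Take $\theta=(2c^2,1,\dots,1)$. Condition (ii) forces $v\propto(2c^2,c,\dots,c)$. The gradient at $v$ is proportional to $(2c^2,c^2,\dots,c^2)$, so it differs from $v$. $\blacksquare$

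### 3.2 Statistical Separation

Set $\mathcal R=\sqrt k\,\|\cdot\|_k^{sp}$, which only rescales $\lambda$. Let $p=3k+m$ and $S=\{1,\dots,3k\}$, and let $\theta^*$ equal $m$ on $S$ and $0$ elsewhere. The noise is $w\sim N(0,I_n)$, and the loss is $\ell(\theta)=\|X(\theta-\theta^*)\|_2^2$.

To cover fixed and random designs together, we take $X=GD$. Here $D$ is a $p\times p$ matrix, and $G\in\mathbb R^{n\times p}$ is any matrix for which $E=G^TG-I$ satisfies
$$\max_j\sum_{i=1}^p|E_{ji}|\le\frac1{100},\qquad\max_j\sum_{i\in S}|E_{ji}|\le\frac1{100\sqrt m}. \tag{5}$$
In this section $c$ and $C$ denote positive absolute constants.

**Theorem 4.** *For all $k\ge1$ and $m\ge Ck$, there are invertible matrices $D_1,D_2$ with unit columns such that, for each $G$ satisfying (5), the following hold with probability at least $1-C/m$. Put $\lambda_0=5\sqrt{\log m}$.*

*(a) For $X=GD_1$, the GDS at $\lambda_0$ is unique, has support $S$, and has loss at most $Ck\log m$. For every $\lambda\ge0$, the regularized estimator has loss at least $m/30$.*

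*(b) For $X=GD_2$, the regularized estimator at $\lambda_0$ is unique, has support $S$, and has loss at most $Ck\log m$. For every $\lambda\ge0$, every GDS solution has loss at least $m/30$.*

The lower bounds hold for all $\lambda$ simultaneously, so they include tuning that uses the data and $\theta^*$. Up to a constant, the losing method is no better than unregularized least squares.

**Corollary 1.** *For all large $n$ there are a design with columns of norm $\sqrt n$ and a $3$-sparse parameter with entries in $[0,1]$ for which, with probability at least $1-C/\sqrt n$, the classical DS at a level of order $\sqrt{n\log n}$ and the Lasso satisfy*
$$\frac{\ell(\hat\theta^{\rm DS})}{n}\le\frac{C\log n}{n},\qquad\inf_{\lambda\ge0}\frac{\ell(\hat\theta^{\rm Lasso}_\lambda)}{n}\ge\frac c{\sqrt n}.$$
*On another such design, the same holds with the two methods exchanged.*

*Proof:* Take $k=1$, $m=\lfloor\sqrt n\rfloor$ and $G$ with orthonormal columns. Multiply $X$ by $\sqrt n$ and divide $\theta^*$ by $\sqrt n$. $\blacksquare$

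**Remark:** Up to logarithms, this gap spans the entire range of rates. For bounded $\|\theta^*\|_1$, both methods attain the standard slow rate $\sqrt{(\log p)/n}$ on every normalized design, and least squares on the true support has error of order $1/n$.

For general norms, even the i.i.d. Gaussian design of [8] does not restore equivalence.

**Corollary 2.** *For all large $n$ there are $p\asymp\sqrt n$, a norm on $\mathbb R^p$ and a parameter $\theta^*$ in its unit ball with the following property. Under i.i.d. $N(0,1)$ design and independent $N(0,1)$ noise, with probability at least $1-C/\sqrt n$, the GDS at a level of order $\sqrt{n\log n}$ and the regularized estimator satisfy*
$$\|\hat\theta^{\rm GDS}-\theta^*\|_2^2\le\frac{C\log n}n,\qquad\inf_{\lambda\ge0}\|L_\lambda(y)-\theta^*\|_2^2\ge\frac c{\sqrt n}.$$
*For another norm and parameter, the same holds with the two methods exchanged.*

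*Proof:* Let $Z$ be the Gaussian design, and take $G=Z/\sqrt n$, $k=1$ and $m=\lfloor c\sqrt n\rfloor$. Given the column $Z_j$, the off-diagonal entries in row $j$ of $E$ are i.i.d. $N(0,\|Z_j\|_2^2/n^2)$. By Gaussian and $\chi^2$ tail bounds, with probability at least $1-C/m$, all entries of $E$ are $O(\sqrt{(\log m)/n})$ and all rows have Euclidean norm $O(\sqrt{m/n})$. This gives (5) for small $c$.

Now change variables to $\vartheta=D_i\theta/\sqrt n$ and use the norm $\|D_i^{-1}\vartheta\|_1$. Then $Z\vartheta=GD_i\theta$, and both estimators correspond to those of Theorem 4 with $\lambda$ multiplied by $\sqrt n$. The true parameter has norm $3m/\sqrt n\le1$. By (5), $\|\vartheta-\vartheta^*\|_2^2$ lies between $\ell(\theta)/(1.01n)$ and $\ell(\theta)/(0.99n)$. $\blacksquare$

## 4 Conclusions

The duality built into the GDS places it $\Theta(1/\sqrt{\alpha\beta})$ regularized regressions away from norm regularization, in the worst case over norms and designs. It does not make the two estimators statistically comparable: either can be nearly parametric while the other is slow for every tuning. Our reduction assumes exact solves, and our lower bound leaves room for faster methods for particular norms. The factor $2\sqrt2$ between Theorems 1 and 2 remains open.

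## References

1. A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
2. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
3. M. S. Asif and J. Romberg. On the LASSO and Dantzig selector equivalence. *CISS*, 2010.
4. J.-F. Aujol, G. Aubert, L. Blanc-Féraud and A. Chambolle. Image decomposition into a bounded variation component and an oscillating component. *J. Math. Imaging Vision* 22, 2005.
5. P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.
6. L. Bungert, M. Burger, A. Chambolle and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. arXiv:1901.06979.
7. E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$ (with rejoinder). *Ann. Statist.* 35, 2007.
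8. S. Chatterjee, S. Chen and A. Banerjee. Generalized Dantzig selector: application to the $k$-support norm. *NIPS*, 2014.
9. A. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
10. D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.
11. B. Efron, T. Hastie and R. Tibshirani. Discussion of [7]. *Ann. Statist.* 35, 2007.
12. G. James, P. Radchenko and J. Lv. DASSO: connections between the Dantzig selector and lasso. *J. R. Stat. Soc. B* 71, 2009.
13. S. Lee, D. Brzyski and M. Bogdan. Fast saddle-point algorithm for generalized Dantzig selector and FDR control with the ordered $\ell_1$-norm. *AISTATS*, 2016.
14. P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.
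15. N. Meinshausen, G. Rocha and B. Yu. A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.* 35, 2007.
16. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## A Proof of Theorem 1

**Statement of Theorem:** *Algorithm 1 returns a $(1/(2\beta T^2),\beta)$-solution.*

*Proof:* Let $\hat\theta$ solve (1) and put $\hat x=X\hat\theta$. Define $g_0=0$ and $g_t=z_t-x_t$ for $1\le t\le T$. Then $z_t=x_t+g_t$ for $t\ge1$, and $z_{t+1}=x_t-g_t$ for $t\ge0$. The weights $c_t$ of each parity sum to one.

For odd $t$, (3) gives
$$\langle g_t,x_t-\hat x\rangle\ge\gamma\big(\mathcal R(\theta_t)-\mathrm{OPT}\big).$$
For even $t$, including $t=0$, the residual of the call is $y-x_t$. Hence $\mathcal R^*(X^T(y-x_t))\le\lambda$, and the same holds for $\bar x$. For even $t\ge2$ we have $g_t=-X\theta_t$, so
$$\langle g_t,x_t-\hat x\rangle=\langle X\theta_t,y-x_t\rangle-\langle X\theta_t,y-\hat x\rangle\ge\lambda\mathcal R(\theta_t)-\lambda\mathcal R(\theta_t)=0.$$

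Expanding squares gives
$$\|z_t-\hat x\|_2^2-\|z_{t+1}-\hat x\|_2^2=4\langle g_t,x_t-\hat x\rangle,\qquad\|z_T-\hat x\|_2^2\ge\|g_T\|_2^2+2\langle g_T,x_T-\hat x\rangle.$$
Sum the first relation over $1\le t<T$ and add the second. With Proposition 1 and convexity of $\mathcal R$, we obtain
$$2\lambda\,\mathrm{OPT}\ge\|g_T\|_2^2+2T\sum_{t=1}^Tc_t\langle g_t,x_t-\hat x\rangle\ge\|g_T\|_2^2+2T\gamma\big(\mathcal R(\bar\theta)-\mathrm{OPT}\big).$$

Let $e=\bar x-X\bar\theta$. Since $x_{t-1}-x_t=g_{t-1}+g_t$,
$$e=\frac1T\sum_{t=1}^T(-1)^{t-1}(x_{t-1}-x_t)=\frac{(-1)^{T-1}}Tg_T.$$
Substituting this and $\gamma=2T\beta\lambda$ yields
$$\mathcal R(\bar\theta)+\frac{\|e\|_2^2}{4\beta\lambda}\le\Big(1+\frac1{2\beta T^2}\Big)\mathrm{OPT}.$$

Finally, let $\theta'=L_{\beta\lambda}(e)$. By (3),
$$\beta\lambda\mathcal R(\theta')=\langle X\theta',e-X\theta'\rangle\le\tfrac14\|e\|_2^2,\qquad\mathcal R^*\big(X^T(e-X\theta')\big)\le\beta\lambda.$$
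Both guarantees follow by the triangle inequality, applied to $\tilde\theta=\bar\theta+\theta'$ and to $y-X\tilde\theta=(y-\bar x)+(e-X\theta')$. $\blacksquare$

## B Proof of Theorem 2

**Statement of Theorem:** *For $X=I$ and $N<1/(4\sqrt{\alpha\beta})-3$, every algorithm making $N$ calls finds an $(\alpha,\beta)$-solution with probability at most $1/4$ on some norm.*

*Proof:* Splitting a chain into odd and even links, and hiding it by a random rotation, follows [2, 16]. The additional task is to place both halves in one norm, so that one half acts as the objective, the other acts as the constraint, and no call sees both.

### B.1 The hard norm

Let $T\in\{N+2,N+3\}$ be even. Choose $\kappa>0$ with
$$2T\sqrt{\alpha\beta}<\kappa^2<\tfrac12, \tag{6}$$
and put $\tau=\sqrt{\alpha/\beta}$ and $c=\kappa/\sqrt T$. We will choose $\delta>0$ small, and then a dimension $d$ large. Constants in $O(\delta)$ depend only on $\alpha,\beta,T,\kappa$.

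Write $\theta=(x,h)\in\mathbb R^2\times\mathbb R^d$. The vectors $a_0=(1/\delta,0)$, $a_1=(\delta,\delta)$ and $a_2=(0,\tau^2/\delta)$ satisfy
$$\langle a_1,a_0\rangle=1,\quad\langle a_2,a_0\rangle=0,\quad\langle a_1,a_2\rangle=\tau^2,\quad\|a_1\|_2^2=2\delta^2.$$
Fix a unit vector $u_1\in\mathbb R^d$, and extend it to a uniformly random orthonormal sequence $u_1,\dots,u_T$. Put $u_{T+1}=0$ and $h_j=\langle u_j,h\rangle$. The links are the seminorms
$$\phi_j(h)=\max\big\{|h_j+(-1)^jh_{j+1}|,\ 2\delta\|h\|_2\big\},\qquad1\le j\le T.$$
Define
$$F_1=|\langle a_1,x\rangle|+\tau c\sum_{j\text{ odd}}\phi_j(h),\qquad U_1=|\langle a_1,x\rangle|+\frac{\tau\|h\|_2}{\sqrt2},$$
$$F_2=|\langle a_2,x\rangle|+c\sum_{j\text{ even}}\phi_j(h),\qquad U_2=|\langle a_2,x\rangle|+\frac{\|h\|_2}{\sqrt2},$$
$$F_0=\frac{U_1+\tau U_2}{1+\tau},\qquad\mathcal R=\max\{F_0,F_1,F_2\}.$$
Since $F_0$ is a norm, so is $\mathcal R$. Each sum of links is at most $(\sqrt T+T\delta)\|h\|_2$, so $F_1\le U_1$ and $F_2\le U_2$ for small $\delta$. As $F_0$ is a strict convex combination of $U_1$ and $U_2$, for $\{i,i'\}=\{1,2\}$ we have
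$$F_i(\theta)\ge F_0(\theta)\ \Longrightarrow\ F_{i'}(\theta)\le F_0(\theta). \tag{7}$$
The response is $y=(a_0+a_2,\ cu_1)$.

### B.2 Approximate solutions must find $u_T$

Let $\theta^\circ=(a_0,\ c\sum_{j\le T}u_j)$. Then
$$y-\theta^\circ=\Big(a_2,\ -c\sum_{j\text{ even}}(u_j+u_{j+1})\Big).$$
Thus $\langle y-\theta^\circ,\cdot\rangle\le F_2\le\mathcal R$, and $\theta^\circ$ is feasible. Moreover,
$$F_1(\theta^\circ)=1+O(\delta),\qquad F_2(\theta^\circ)\le\frac\kappa{\sqrt2}<1,\qquad F_0(\theta^\circ)=\frac{1+\sqrt2\,\tau\kappa}{1+\tau}<1.$$
Hence $\mathrm{OPT}\le1+O(\delta)$.

Next let $v=(a_1,\ \tau c\sum_{j\text{ odd}}(u_j-u_{j+1}))$ and $v'=v+(0,\tau cu_T)$. We have $\langle v,\cdot\rangle\le F_1\le\mathcal R$. At $v'$, the quantity $h_j+h_{j+1}$ vanishes for every even $j$, and $\|h\|_2\le\tau\kappa$. Therefore
$$F_2(v')=\tau^2+O(\delta),\qquad F_1(v')\le2\delta^2+\frac{\tau^2\kappa}{\sqrt2},\qquad F_0(v')\le\frac{2\delta^2+\tau^2(\tau+\sqrt2\,\kappa)}{1+\tau},$$
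so $\mathcal R(v')\le\tau^2+O(\delta)$.

Suppose an $(\alpha,\beta)$-solution $\theta=(x,h)$ satisfies $|h_T|\le\delta\|h\|_2$. Since $F_0(\theta)=O(1)$, we have $\|h\|_2=O(1)$. Then
$$\begin{aligned}1+\tau^2+\frac{\tau\kappa^2}T=\langle v',y\rangle&=\langle v,\theta\rangle+\tau ch_T+\langle v',y-\theta\rangle\\&\le(1+\alpha)+\tau^2(1+\beta)+O(\delta).\end{aligned}$$
Because $\alpha+\tau^2\beta=2\tau\sqrt{\alpha\beta}$, this contradicts (6) for small $\delta$. Fix such a $\delta$. Every $(\alpha,\beta)$-solution now has $|h_T|>\delta\|h\|_2$.

### B.3 Each call reveals at most one direction

For $1\le t\le T$, define $F_i^{t}$ and $\mathcal R^{t}$ by replacing $\phi_j$ with $2\delta\|h\|_2$ for all $j\ge t$. The norm $\mathcal R^t$ depends only on $u_1,\dots,u_t$, increases with $t$, and is at most $\mathcal R$.

Fix the random seed of the algorithm, and assume without loss of generality that it makes exactly $N$ calls. Consider a simulated run in which the $t$-th call $(z_t,\mu_t)$ is answered by $\theta_t=\operatorname{prox}_{\mu_t\mathcal R^{t+1}}(z_t)$. Also put $\theta_t'=\operatorname{prox}_{\mu_t\mathcal R^{t}}(z_t)$. By induction:

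- $(z_t,\mu_t)$ and $\theta'_t$ are functions of $u_1,\dots,u_t$;
- $\theta_t$ is a function of $u_1,\dots,u_{t+1}$;
- the output is a function of $u_1,\dots,u_{N+1}$.

Consider the $2N+1$ vectors $\theta_t$, $\theta_t'$ and the output. Let $\mathcal E$ be the event that each of them satisfies $|h_j|\le\delta\|h\|_2$ for every $j$ beyond its range in this list. Given $u_1,\dots,u_s$, each later $u_j$ is uniform on the unit sphere of a $(d-s)$-dimensional space. Markov's inequality gives
$$\mathbb P(\mathcal E^c)\le\frac{(2N+1)T}{\delta^2(d-T)}\le\frac14$$
for large $d$.

We claim that $\mathcal R(\theta_t)=\mathcal R^{t+1}(\theta_t)$ on $\mathcal E$. At $\theta_t$, every link with $j\ge t+2$ equals $2\delta\|h\|_2$, so only $\phi_{t+1}$ is in question. Let $F_i$ contain $\phi_t$ and let $F_{i'}$ contain $\phi_{t+1}$.

**Case 1:** $F_i^{t+1}(\theta_t)\ge F_0(\theta_t)$. By (7), $F_{i'}(\theta_t)\le F_0(\theta_t)$. The link $\phi_{t+1}$ therefore does not affect the maximum.

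**Case 2:** $F_i^{t+1}(\theta_t)<F_0(\theta_t)$. Since $F_i^t\le F_i^{t+1}$ and $F_{i'}^t=F_{i'}^{t+1}$, the norms $\mathcal R^t$ and $\mathcal R^{t+1}$ agree near $\theta_t$. So $\theta_t$ is a local minimizer of the strictly convex problem defining $\theta'_t$, and $\theta_t=\theta'_t$. On $\mathcal E$, both $|h_{t+1}|$ and $|h_{t+2}|$ are then at most $\delta\|h\|_2$, so $\phi_{t+1}=2\delta\|h\|_2$.

This proves the claim. Since $\mathcal R\ge\mathcal R^{t+1}$ everywhere, it follows that $\theta_t=\operatorname{prox}_{\mu_t\mathcal R}(z_t)$. On $\mathcal E$, the simulated run is therefore the real run. Its output has $|h_T|\le\delta\|h\|_2$ because $T>N+1$, so it fails by Section B.2. Averaging over the seed and the random norm shows that the success probability is at most $1/4$ for some norm. $\blacksquare$

## C Proof of Theorem 3

**Statement of Theorem:** *Regularized solutions always solve (1) if and only if every nonempty $\mathcal D(\theta)$ admits $v$ with $Xv\in\mathcal D(\theta)\subseteq\mathcal D(v)$.*

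*Proof:* Assume (ii) and let $\theta=L_\lambda(y)$. By (3), the projection of $(y-X\theta)/\lambda$ onto $\operatorname{range}(X)$ lies in $\mathcal D(\theta)$, hence in $\mathcal D(v)$. Together with $Xv\in\mathcal D(\theta)$, this is (4).

Assume (i). Take $r$ in the relative interior of the convex set $\mathcal D(\theta)$, and put $y=X\theta+r$ and $\lambda=1$. By (3), $\theta$ is a regularized solution, so it solves (1). By (4), there is $v$ with $Xv\in\mathcal D(\theta)$ and $\langle Xv,r\rangle=\mathcal R(v)$. The linear function $\langle Xv,\cdot\rangle$ is at most $\mathcal R(v)$ on $\mathcal D(\theta)$, and attains that value at a relative interior point. It is therefore constant on $\mathcal D(\theta)$, which gives $\mathcal D(\theta)\subseteq\mathcal D(v)$. $\blacksquare$

## D Proof of Theorem 4

**Statement of Theorem:** *With probability at least $1-C/m$, the GDS on $GD_1$ and the regularized estimator on $GD_2$ are unique at level $\lambda_0$, recover $S$, and have loss at most $Ck\log m$. On each design, the other estimator has loss at least $m/30$ at every level.*

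*Proof:* By (3), the residual correlations of the regularized estimator follow the signs of $\theta$. By (4), those of the GDS follow the signs of the multiplier $v$. We build designs on which these signs differ. The basic block is a variant of the three-variable example in [15], and the use of many columns correlated with the support follows [9]. Throughout, $m\ge3k$ and $m$ exceeds a large absolute constant.

### D.1 The designs

For $0<s\le1/2$, put $t=\sqrt{1-2s^2}$ and $\zeta=1-2s/(1+t)\in[0.4,1)$. Define
$$B=\begin{pmatrix}1&0&s\\0&1&t\\0&0&s\end{pmatrix},\qquad a=(1,1,-\zeta),\qquad b=\Big(1,1,-\frac{1+s+t}s\Big).$$
Direct computation gives
$$B^Ta=(1,1,1),\qquad B^Tb=(1,1,-1),\qquad B^{-1}x=\Big(x_1-x_3,\ x_2-\frac{tx_3}s,\ \frac{x_3}s\Big). \tag{8}$$
In particular, $\|B^{-1}x\|_\infty\le(2/s)\|x\|_\infty$.

Split $S$ into $k$ consecutive blocks of three coordinates, and write $x_{(i)}$ for block $i$ of a vector $x$. In both designs, the first $3k$ columns $d_1,\dots,d_{3k}$ form $k$ diagonal copies of $B$ and vanish outside $S$. Let $\eta=m^{-1/2}$.

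- In $D_1$, take $s=1/2$. Column $j\notin S$ is $\frac{1-\eta}2(d_1+d_3)+\nu e_j$, where $\nu=\sqrt{1-\frac34(1-\eta)^2}\in[\frac12,1]$.
- In $D_2$, take $s=\eta$. Column $j\notin S$ is $e_j$.

Both matrices are invertible and have unit columns. Both also satisfy
$$\|D^{-1}f\|_\infty\le2\sqrt m\,\|f\|_2. \tag{9}$$
For $D_2$ this follows from (8). For $D_1$, the coordinates outside $S$ are $f_j/\nu$, and those in $S$ are bounded by $4\|f\|_\infty+\frac12\sum_{j\notin S}|f_j|/\nu\le(4+\sqrt m)\|f\|_2$.

### D.2 Where the norm agrees with the $L_1$ norm

**Lemma 1.** *We have $\mathcal R^*\le\|\cdot\|_\infty$ and $\mathcal R\ge\|\cdot\|_1$. If $k\|\theta\|_\infty<\|\theta\|_1$, then $\mathcal R=\|\cdot\|_1$ in a neighborhood of $\theta$.*

*Proof:* The value $\mathcal R^*(u)$ is the root mean square of the $k$ largest $|u_i|$, which gives both inequalities. If $k\|\theta\|_\infty<\|\theta\|_1$, the weights $|\theta_i|/\|\theta\|_1$ sum to one and are at most $1/k$. So $\langle\theta,u\rangle/\|\theta\|_1$ is at most the mean of the $k$ largest $|u_i|$, and hence at most $\mathcal R^*(u)$. Thus $\mathcal R(\theta)\le\|\theta\|_1$, and the condition on $\theta$ is open. $\blacksquare$

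Call $\theta$ *close* if $\|\theta-\theta^*\|_\infty\le0.4m$. A close vector is positive on $S$ and has $k\|\theta\|_\infty\le1.4km<1.8km\le\|\theta\|_1$. Hence $\mathcal R(\theta)=\|\theta\|_1$ and $\partial\mathcal R(\theta)=\partial\|\theta\|_1$.

**Lemma 2.** *Suppose $\|Bv_{(i)}-a\|_\infty\le1/99$ for all $i$, and $|v_j|\le1.1$ for $j\notin S$. Then every block of $v$ has signs $(+,+,-)$, and $\mathcal R=\|\cdot\|_1$ near $v$.*

*Proof:* Each $Bv_{(i)}$ has signs $(+,+,-)$, and by (8) so does $v_{(i)}$. The entry of largest magnitude in $B^{-1}a=(1+\zeta,\ 1+t\zeta/s,\ -\zeta/s)$ is $M=1+t\zeta/s$, because $t\ge s$ and $1-t\le s$. Thus $M\ge\max\{1.4,\ 0.4/s\}$. The other two magnitudes sum to at least $M$. By (8), $\|v_{(i)}-B^{-1}a\|_\infty\le2/(99s)\le M/5$. Hence $\|v\|_\infty\le1.2M$ and $\|v\|_1\ge1.4kM$, and Lemma 1 applies. $\blacksquare$

### D.3 The noise event

Let $H=G^TG$ and $\xi=G^Tw$. By (5) and symmetry, $\|H-I\|_{\rm op}\le1/100$. By the Neumann series, both $H^{-1}-I$ and $H_{SS}^{-1}-I$ have absolute row sums at most $1/99$.

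With probability at least $1-C/m$,
$$\|\xi\|_\infty\le\frac{\lambda_0}2,\qquad\sum_{j\notin S}(\xi_j-1)_+^2\ge\frac m{25}. \tag{10}$$
The first bound is a union bound over $p\le2m$ Gaussians of variance at most $1.01$. For the second, write $\xi=H^{1/2}g$ with $g\sim N(0,I_p)$. Since $\mathbb E(g_j-1)_+^2>0.075$, Chebyshev's inequality gives $\sum_{j\notin S}(g_j-1)_+^2\ge m/16$ and $\|g\|_2\le2\sqrt m$ with the stated probability. Then $\|\xi-g\|_2\le0.02\sqrt m$, and the triangle inequality gives the claim. We work on the event (10).

For a vector $\theta$, write $f=D(\theta-\theta^*)$ and $q=\xi-Hf$. Then
$$\ell(\theta)=f^THf,\qquad X^T(y-X\theta)=D^Tq.$$

### D.4 Upper bounds

For $r\in\mathbb R^3$ with $\|r\|_\infty\le5$, let $\theta[r]$ be the unique vector supported on $S$ with $q_{(i)}=\lambda_0r$ for all $i$. It corresponds to
$$f_S=H_{SS}^{-1}\big(\xi_S-\lambda_0(r,\dots,r)\big),\qquad f_{S^c}=0.$$
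Thus $\|f\|_\infty\le6\lambda_0$, and $\ell(\theta[r])\le Ck\log m$. By (8), $\|\theta[r]-\theta^*\|_\infty\le12\sqrt m\,\lambda_0$, so $\theta[r]$ is close and has support $S$. By (5) and (10), $|q_j|\le\lambda_0$ for $j\notin S$.

**Regularization on $D_2$.** At $\theta[a]$, the vector $D^Tq$ equals $\lambda_0$ on $S$ and is at most $\lambda_0$ in magnitude elsewhere. So (3) holds. The solution is unique because $X$ has full column rank.

**The GDS on $D_1$.** Here $\|b\|_\infty=3+\sqrt2<5$. At $\theta[b]$, each block of $D^Tq$ equals $\lambda_0(1,1,-1)$. For $j\notin S$,
$$(D^Tq)_j=\tfrac{1-\eta}2(\lambda_0-\lambda_0)+\nu q_j.$$
Hence $\|D^Tq\|_\infty\le\lambda_0$, and $\theta[b]$ is feasible.

Let $v$ be supported on $S$ with $(Dv)_S=H_{SS}^{-1}(a,\dots,a)$. Lemma 2 applies to $v$. The vector $z=X^TXv=D^THDv$ equals $1$ on $S$. For $j\notin S$, the second condition in (5) gives
$$|z_j-(1-\eta)|=\nu|(HDv)_j|\le\eta/99,$$
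so $|z_j|<1$. Every feasible $\theta$ therefore satisfies
$$\mathcal R(\theta)\ge\|\theta\|_1\ge\langle z,\theta\rangle=\langle Xv,y\rangle-\langle v,D^Tq\rangle\ge\langle Xv,y\rangle-\lambda_0\mathcal R(v).$$
Equality holds throughout at $\theta[b]$, so $\theta[b]$ is optimal. For any optimal $\theta$, equality forces $\theta_{S^c}=0$ and $D^Tq\in\lambda_0\partial\mathcal R(v)$. By Lemma 2 and (8), the latter gives $q_{(i)}=\lambda_0b$ for all $i$. Hence $\theta=\theta[b]$.

### D.5 Lower bounds

Let $\theta$ be a regularized solution on $D_1$, or a GDS solution on $D_2$, at any level $\lambda\ge0$. Suppose $\ell(\theta)<m/30$. Then $\|f\|_2$ and $\|Hf\|_2$ are both less than $\sqrt m/5$. By (9), $\theta$ is close, and by (10), $\|q\|_\infty\le\sqrt m/4$.

It suffices to show that $q_j\le1$ for all $j\notin S$. Indeed, (10) then gives $\|Hf\|_2=\|\xi-q\|_2\ge\sqrt m/5$, a contradiction. If $\lambda=0$ then $q=0$, so assume $\lambda>0$.

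**Regularization on $D_1$.** By (3), $D^Tq$ equals $\lambda$ on $S$ and is at most $\lambda$ elsewhere. In particular, $\lambda=q_1\le\sqrt m/4$. For $j\notin S$ we get $(1-\eta)\lambda+\nu q_j\le\lambda$, so $q_j\le2\eta\lambda\le1/2$.

**The GDS on $D_2$.** Let $v$ be a multiplier in (4). Then $z=D^THDv$ equals $1$ on $S$ and satisfies $\|z\|_\infty\le1$. By (8), $HDv=(a,\dots,a,z_{S^c})$, a vector of $L_\infty$ norm one. Each coordinate of $Dv$ is within $1/99$ of this vector, so Lemma 2 applies. The second condition in (4) now gives
$$q_{(1)}=\lambda b,\qquad|q_j|\le\lambda\quad(j\notin S).$$
Since $|b_3|\ge1/s=\sqrt m$ and $|q_3|\le\sqrt m/4$, we have $\lambda\le1/4$. Hence $q_j\le1/4$ for $j\notin S$, which completes the proof. $\blacksquare$
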